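# An Exact Power–Delay–Lag Law for Guaranteed Replay Attack Detection in Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A physical watermark with average power $\alpha$ must expose a replay attack within time $\sigma$, with no false alarm and no miss under bounded noise. We ask how old a recording can be before this becomes impossible for every watermark and every detector. We consider strictly proper nonlinear plants with an input-to-state stable closed loop and an incrementally stable controller. We also bound the nonlinearity on the set where the unwatermarked loop settles; this bound holds for linear loops, and for small noise when the stability gain is linear. For small $\alpha$ and $\alpha\sigma>E$, the largest protected lag is $(\Theta(1)/\alpha)^{\lfloor\alpha\sigma/E\rfloor}$, up to an arbitrarily small change of $E$ and outside countably many noise levels. The energy quantum $E$, assumed finite, is the value of a probing game. It is the min–max value for open-loop watermarks and the max–min value for watermarks that use feedback. Explicit sparse pulse trains attain both laws. For linear loops with a large enough amplitude limit, feedback divides the quantum by exactly four.

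**Index Terms.** Cyber-physical systems, nonlinear systems, replay attack detection, physical watermarking, fundamental limits.

## I. Introduction

In a replay attack, recorded sensor data are sent to the controller in place of live measurements. The recording comes from the true plant, so passive tests may accept it. Mo and Sinopoli [1] proposed adding a watermark to the control input, so that old data no longer agree with the present excitation. The watermark also disturbs the plant, and the central design question is how much disturbance detection requires.

For linear Gaussian models, this question has been studied by optimizing the watermark covariance [2], scheduling the watermark periodically [3], triggering it by evidence of an attack [4], and designing it together with the controller [5]. For linear plants with bounded noise, set-based methods give deterministic guarantees [6], [7].

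Chen, Cecilia, Wang, Astolfi and Liu [8] recently addressed nonlinear plants with bounded noise. They use incremental gains to bound detection performance and control loss, and give a sufficient condition for having neither false alarms nor misses. Their analysis concerns one innovation detector and watermarks $G\xi(t)$ with a prescribed shape $\xi$. Their detection index vanishes without direct feedthrough [8, Remark 3]. The age $T$ of the recording enters through $\int\|\xi(s)-\xi(s-T)\|^2ds$, which the choice of $\xi$ must keep large. It is left open what the best watermark and detector can guarantee, and how that guarantee deteriorates with $T$.

Two other lines of work are close to ours. The least energy of an input that separates two uncertain models is the subject of auxiliary signal design [9], and our open-loop quantum is a quantity of this kind. Wang, Hu and Shayevitz [10] use de Bruijn sequences to recover the phase of a known sequence, without error, through a discrete memoryless channel. The value of pulse positions under a small power budget is also classical [11]. These results do not give a converse for replay detection. Here the channel is a nonlinear dynamical system, the inputs form a continuum, and the defender can remember everything that the attacker has recorded.

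This paper determines the small-power tradeoff for plants without feedthrough. The contributions are as follows.

- Under Assumptions 1–3 below, we prove matching bounds on the largest protected lag over all watermarks and detectors (Theorem 1). At fixed $\alpha\sigma$ the result is a staircase: from the first quantum on, each further quantum of energy per detection window multiplies the lag by a factor of order $\sigma$.
- We obtain the law both for open-loop watermarks and for arbitrary causal feedback watermarks, including event-triggered ones. The two quanta are the min–max and max–min values of one game.
- We construct watermarks that attain the bounds. The constructions need only closed-loop stability and a finite quantum, with no condition on the relative degree or the zeros.
- For linear loops with a large enough amplitude limit, we give a formula for both quanta and show that their ratio is four (Theorem 2).

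**Notation.** $\|\cdot\|$ is the Euclidean or induced norm, and $\mathcal E(v)=\int\|v\|^2dt$ is the energy of $v$. Signals that agree almost everywhere are identified. The upper density of $A\subset\mathbb N$ is $\limsup_N|A\cap[0,N)|/N$, and lower density is defined with $\liminf$.

## II. Preliminaries

We use the standard notions of input-to-state stability (ISS) [12] and incremental ISS ($\delta$ISS) [13]. For a bounded signal $w$, let

$$|w|_*=\sup\Big\{\Big\|\int_s^t w\Big\|:\ 0\le t-s\le1\Big\},$$

where $s,t$ range over the domain of $w$. On a closed ball of $L^\infty[0,\ell]$ this norm induces the weak* topology, so the ball is compact. We also have

$$|w|_*\le\sqrt{\mathcal E(w)},\qquad |w(\cdot-T)-w(\cdot-T')|_*\le2\|w\|_\infty|T-T'|.\tag{1}$$

For all $q\ge2$ and $j\ge1$ there is a *de Bruijn sequence* of order $j$ over $\mathbb Z_q$. It has period $q^j$, and every word of length $j$ starts exactly once per period [14]. For $j=0$ we use the zero sequence.

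## III. Problem Formulation

### A. System Description

Consider the plant and observer-based controller of [8], without feedthrough:

$$\begin{aligned}\dot x&=f(x)+Bu+\omega,& y&=Cx+\nu,\\ \dot{\hat x}&=f(\hat x)+Bu+L(y-C\hat x),& u&=\kappa(\hat x)+v.\end{aligned}\tag{2}$$

Here $x,\hat x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The maps $f$ and $\kappa$ are $\mathcal C^1$ and vanish at the origin, and $\kappa$ has Lipschitz constant $l_\kappa$. The noises and the watermark $v$ are measurable, with $\|\omega\|_\infty\le\bar\omega$, $\|\nu\|_\infty\le\bar\nu$ and $\|v\|_\infty\le\bar v$. All three bounds are positive. Write $z=\mathrm{col}(x,\hat x)$.

**Assumption 1.** System (2) is ISS with respect to $(\omega,\nu,v)$.

There is then a compact forward invariant set $Z\ni0$, for example the closure of the set reachable from a ball about the origin. We fix such a set and take $z(0)\in Z$. There is also $r>0$ such that $\|z\|\le r$ whenever $v$ has been zero for long enough, uniformly over trajectories in $Z$.

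**Assumption 2.** Let $g(\xi)=f(\xi)+B\kappa(\xi)-LC\xi$. There are $\beta\in\mathcal{KL}$ and $\Gamma>0$ such that solutions of $\dot\xi_i=g(\xi_i)+d_i$ satisfy

$$\|\xi_1(t)-\xi_2(t)\|\le\beta(\|\xi_1(0)-\xi_2(0)\|,t)+\Gamma\|d_1-d_2\|_\infty .$$

The controller obeys $\dot{\hat x}=g(\hat x)+Ly+Bv$. Assumption 2 is thus a linear-gain version of the $\delta$ISS condition under which passive detection fails in [8, Proposition 3].

**Assumption 3.** With

$$\mu=\max_{\|x\|\le r}\|f(x)-f'(x)x\|+\max_{\|x\|\le r}\|B(\kappa(x)-\kappa'(x)x)\|,$$

we have $\rho_0:=(1+\|B\|l_\kappa\Gamma)\mu/\bar\omega<1$.

For linear loops, $\mu=0$. In general $\mu=o(r)$. Hence, if the ISS gain is linear, Assumption 3 holds once both noise bounds are multiplied by a small enough common factor. It places no restriction on the nonlinearity outside the ball of radius $r$.

For $0\le\rho\le1$, a *$\rho$-run* is a solution of (2) that starts in $Z$ and has $\|\omega\|_\infty\le\rho\bar\omega$ and $\|\nu\|_\infty\le\rho\bar\nu$. We call $v$ its input and $y$ its output.

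### B. Watermark Policies and Replay Attacks

A *policy* $\Pi$ is a causal map from received signals to watermarks. It is *open-loop* if it ignores its argument. A *healthy output* is the output $y$ of a $1$-run on $[0,\infty)$ with input $v=\Pi(y)$. The policy has *power at most $\alpha$* if, for every healthy output,

$$\limsup_{t\to\infty}\frac1t\int_0^t\|v\|^2ds\le\alpha .$$

**Remark 1.** Power is our measure of control loss. It bounds the mean-square output deviation through the incremental gain of [8, Theorem 2]. If $\kappa$ is optimal for a running cost $q(x)+\|u\|^2$ with a smooth value function $V$, then $q+\|u\|^2+\dot V=\|v\|^2$ in the noise-free loop with $\hat x=x$. In that case power is exactly the excess average cost.

A replay with *lag* $T\ge\sigma$ and launch time $t_a\ge T$ replaces $y(t)$ by $y(t-T)$ on $[t_a,t_a+T)$. The attacker may also alter the plant input, which does not affect the data received during this interval. A *detector* is any causal alarm rule based on the received signal. It must never raise an alarm on a healthy output.

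We say that $y$ has a *$(\sigma,T)$-repeat* if $y(t)=y(t-T)$ on $[t_a,t_a+\sigma]$ for some $t_a\ge T$.

**Proposition 1.** Fix a policy and $H>\sigma$. Some detector exposes every replay with lag in $[\sigma,H)$ within time $\sigma$ if and only if no healthy output has a $(\sigma,T)$-repeat with $T\in[\sigma,H)$.

*Proof.* If a healthy output has such a repeat, the corresponding replay leaves the received signal unchanged up to time $t_a+\sigma$, so no alarm is allowed. Otherwise, raise an alarm whenever such a repeat is received. ∎

Accordingly, define the *protected lag*

$$H_\star(\alpha,\sigma)=\sup_\Pi\ \inf\{T\ge\sigma:\text{ some healthy output has a }(\sigma,T)\text{-repeat}\}.$$

The supremum is over policies of power at most $\alpha$. These are open-loop for $\star=\mathrm{ol}$ and arbitrary for $\star=\mathrm{fb}$. The function $H_\star$ is nondecreasing in both arguments. A secret random key cannot increase it if the guarantee must hold for every key.

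We consider two problems.

- **P1)** How large is $H_{\rm ol}(\alpha,\sigma)$, and which watermarks attain it?
- **P2)** How much is gained by letting the watermark depend on the measurements?

## IV. The Power–Delay–Lag Law

Let $\mathcal Y^\rho_\ell(v)$ be the set of outputs of $\rho$-runs on $[0,\ell]$ with input $v$. This set is compact for $|\cdot|_*$. Indeed, any sequence of runs has a subsequence whose states converge uniformly and whose noises converge weak*. The noises enter (2) through constant matrices, so the limit is a run.

Consider the following game. One player chooses a signal $y\in\mathcal Y^\rho_\ell(0)$, and the other chooses an input $v$ that must make $y$ impossible. The cost is

$$c^\rho_\ell(v,y)=\begin{cases}\mathcal E(v),&y\notin\mathcal Y^\rho_\ell(v),\\+\infty,&\text{otherwise.}\end{cases}$$

**Definition 1 (Energy quanta).**

$$E_{\rm ol}(\rho)=\inf_{\ell>0}\ \inf_v\ \sup_y\ c^\rho_\ell(v,y),\qquad E_{\rm fb}(\rho)=\inf_{\ell>0}\ \sup_y\ \inf_v\ c^\rho_\ell(v,y).$$

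Set $E_\star=E_\star(1)$ and $E^-_\star=\sup_{\rho<1}E_\star(\rho)$.

Thus $E_{\rm ol}$ is the infimal energy of a single pulse whose possible outputs are disjoint from those of the zero input. Clearly $E_{\rm fb}\le E_{\rm ol}$. Both quanta are positive under Assumptions 1 and 2 (see Remark 3).

Each $E_\star(\cdot)$ is nondecreasing. If both noise bounds are multiplied by a common factor in $(0,1]$, with $Z$ fixed, then $E^-_\star=E_\star$ for all but countably many factors.

**Theorem 1.** Let $\star\in\{\mathrm{ol},\mathrm{fb}\}$.

(i) Let Assumption 1 hold and let $e>E_\star$. There are $\underline c,\alpha_0>0$ such that, whenever $\alpha\le\alpha_0$ and $\alpha\sigma\ge e$,

$$H_\star(\alpha,\sigma)\ \ge\ (\underline c/\alpha)^{\lfloor\alpha\sigma/e\rfloor}.$$

(ii) Let Assumptions 1–3 hold and let $0<e<E^-_\star$. There are $\overline c,\alpha_0>0$ such that, whenever $\alpha\le\alpha_0$ and $\alpha\sigma\ge e$,

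$$H_\star(\alpha,\sigma)\ \le\ (\overline c/\alpha)^{\lfloor\alpha\sigma/e\rfloor}.$$

The constants depend on the system and on $e$, but not on $\alpha$ or $\sigma$.

Part (i) is established in Section V and part (ii) in Section VI.

**Corollary 1.** Let Assumptions 1–3 hold, and suppose that $E:=E_\star=E^-_\star<\infty$. Fix a noninteger $s>1$ and let $\alpha\to0$.

(a) If $\alpha\sigma=sE$, then $H_\star=\Theta(\sigma^{\lfloor s\rfloor})$.

(b) The infimal delay $\sigma$ for which $H_\star\ge\alpha^{-s}$ is $(1+o(1))\lceil s\rceil E/\alpha$.

(c) If $\alpha\sigma\to\infty$, then $\log H_\star=(1+o(1))\,\dfrac{\alpha\sigma}{E}\log\dfrac1\alpha$.

*Proof.* Apply Theorem 1 with $e$ close to $E$ on either side. For (b), also use monotonicity in $\sigma$. ∎

**Remark 2.** Feedthrough can make the problem degenerate. Suppose that $y=Cx+Du+\nu$ with $\|D\|\bar v>2\bar\nu$. An arbitrarily short pulse followed by its negative is then distinguishable from the zero input, so the quanta vanish. This is why we study strictly proper plants.

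## V. Design of the Watermarks

Fix $E_\star<e_1<e$, and take $\ell$ for which the corresponding game at $\rho=1$ has value below $e_1$. Set

$$k=\Big\lfloor\frac{\alpha\sigma}{e}\Big\rfloor,\qquad\tau=\frac{e_1}{\alpha},\qquad W=\frac{\min\{e-e_1,\ e_1/4\}}{\alpha},\qquad q=\Big\lfloor\frac W{2\ell}\Big\rfloor .$$

For small $\alpha$, we have $q\ge8$, and $q$ is of order $1/\alpha$. Call $[j\tau,j\tau+W]$ the $j$th *slot*, for $j\in\mathbb N$. Since $\sigma\ge k\tau+W$, every time interval of length $\sigma$ contains $k$ consecutive slots. Both policies spend energy at most $e_1$ per slot and none elsewhere, so their power is at most $\alpha$.

### A. Open-Loop Watermark

Choose a pulse $v^\circ$ with $\mathcal E(v^\circ)\le e_1$ and $\mathcal Y^1_\ell(v^\circ)\cap\mathcal Y^1_\ell(0)=\emptyset$. Let $(\zeta_j)$ be a de Bruijn sequence of order $k-1$ over $\mathbb Z_q$. Define $a_j\in\{0,\dots,q-1\}$ by $a_0=0$ and $a_{j+1}\equiv a_j+\zeta_j\pmod q$. Apply $v^\circ$ at the times

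$$t_j=j\tau+2\ell a_j .$$

**Proposition 2.** Under this policy, no healthy output has a $(\sigma,T)$-repeat with $\sigma\le T<q^{k-1}\tau/2$.

The proof is given in Appendix A.

### B. Feedback Watermark

A defender who stores the measurements knows what a replay at each lag would show next. The watermark then has to contradict only that signal.

Let $\mathbb B$ be the ball in $L^\infty[0,\ell]$ of radius $Y=\max_Z\|Cx\|+\bar\nu$. Every $y\in\mathbb B$ lies outside $\mathcal Y^1_\ell(v)$ for some $v$ with $\mathcal E(v)\le e_1$; if $y\notin\mathcal Y^1_\ell(0)$, take $v=0$. By compactness, there are $\delta>0$ and finitely many such inputs with the following property. Each $y\in\mathbb B$ has one of them, its *probe* $v_y$, for which

$$\operatorname{dist}_*\big(y,\mathcal Y^1_\ell(v_y)\big)>2\delta.\tag{3}$$

Put $\Delta=\delta/(2Y)$ and $N=\lceil(q/2)^k/2\rceil-1$. The *candidates* are the lags $T_i=\sigma+i\Delta$, $0\le i<N$. The first $q$ subintervals of length $\ell$ in a slot are its *trials*. In each trial, candidate $T_i$ predicts $y(\cdot-T_i)$, which is known in advance because $T_i\ge\ell$.

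**Algorithm 1 (one slot).**

1. Give each candidate the weight $(q/2)^a$, where $a$ is the number of immediately preceding slots that it has survived in a row. Let $\Phi$ be the total weight. Declare live all candidates that do not exceed the starting time of the slot.
2. Before each trial, look for $y_c\in\mathbb B$ such that the live candidates whose predictions are farther than $\delta$ from $y_c$ have total weight at most $\Phi/q$. The first time such a $y_c$ exists, apply its probe. At all other times set $v=0$.
3. After each trial, eliminate every live candidate whose prediction is farther than $\delta$ from the received signal. The candidates still live at the end *survive* the slot.

The reweighting is in the spirit of the weighted majority algorithm [15].

**Proposition 3.** Under Algorithm 1, no healthy output has a $(\sigma,T)$-repeat with $\sigma\le T<\sigma+N\Delta$.

The proof is given in Appendix B. Since $N\ge(q/2)^k/4$ and $k\ge1$, Propositions 2 and 3 imply Theorem 1(i).

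## VI. Limits for Arbitrary Watermarks and Detectors

For every policy, we must construct a healthy output that repeats exactly. We build it from pieces, using two analytic lemmas and one combinatorial lemma.

### A. Joining Runs

A *$(\rho,\varepsilon)$-chain* is a concatenation of $\rho$-runs whose state jumps have norm at most $\varepsilon$ and are at least one time unit apart. A nonzero initial state counts as a jump from the origin. The first lemma is a shadowing statement in which the output is kept exactly.

**Lemma 1 (Gluing).** Let Assumptions 1 and 2 hold, and let $0\le\rho<\rho'\le1$. There is $\varepsilon>0$ with the following property. If $y$ is the output of a $(\rho,\varepsilon)$-chain with input $w$, and $v$ is a watermark with $|v-w|_*\le\varepsilon$, then $y$ is the output of a $\rho'$-run from the origin with input $v$.

The proof is given in Appendix C.

**Remark 3.** Applying Lemma 1 to the zero run shows that $y\equiv0$ is a possible output whenever $|v|_*$ is small. By (1), $E_{\rm fb}(\rho)>0$ for every $\rho>0$. It also follows that a watermark $G\xi$ with bounded $\xi$ and small $G$ gives no guarantee at any delay, whatever the detector. This applies to chaotic and Bernoulli shapes alike.

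For $b\ge2\ell$, let $\lambda_b$ be the continuous function on $[0,b]$ that equals $0$ within distance $\ell/3$ of the endpoints, equals $1$ on $[2\ell/3,b-2\ell/3]$, and is affine in between.

**Lemma 2 (Fading).** Let Assumptions 1–3 hold, and let $\max\{\rho,\rho_0\}<\rho'<1$. For every $\varepsilon>0$, the following holds for all large $\ell$ and all $b\ge2\ell$. Let $y$ be the output of a $\rho$-run on $[0,b]$ whose input vanishes on $[0,\ell]\cup[b-\ell,b]$. Then $\lambda_by$ is the output of a $\rho'$-run with the same input, which starts at the origin and ends within $\varepsilon$ of it.

The proof is given in Appendix D. This is the only place where Assumption 3 is used.

### B. Finding Two Compatible Windows

Let $1/h$ be a positive integer, and call $[jh,(j+1)h)$ the $j$th *cell*. A watermark is *quantized* if it is constant on cells, with values in $h\mathbb Z^m$.

Define $Qv$ to be zero on cell $0$. On cell $j+1$, let it be the mean of $v$ over cell $j$, with each coordinate rounded toward zero to $h\mathbb Z$. Then $Qv$ is quantized, and its value on a cell is known when that cell begins. Telescoping and Jensen's inequality give

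$$|v-Qv|_*\le(\sqrt m+6\bar v)h,\qquad\int_0^t\|Qv\|^2\le\int_0^t\|v\|^2.\tag{4}$$

The energy of a nonzero cell is a positive multiple of $h^3$. So if $v$ has power at most $\alpha$, the nonzero cells of $Qv$ have upper density at most $\alpha/h^2$.

A *window* is an interval of $J=\lceil\sigma/h\rceil$ cells.

**Lemma 3 (Collision).** Fix $h$, a constant $C_0>0$, numbers $0<e<e_1$ and a finite set $\Lambda$. There are $\overline c,\alpha_0>0$ such that the following holds when $\alpha\le\alpha_0$ and $k=\lfloor\alpha\sigma/e\rfloor\ge1$.

Let every cell have a label in $\Lambda$. Let disjoint intervals of cells, called *blocks*, be given, some of them marked *heavy*. Suppose that the cells in blocks have upper density at most $C_0\alpha$, and that the first cells of heavy blocks have upper density at most $\alpha h/e_1$.

Then there are two disjoint windows, with starting times at most $(\overline c/\alpha)^k$ apart, such that:

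(a) their first and last cells lie in no block, and their first cells have the same label;

(b) when they are superimposed, each block of one window either coincides with a block of the other, labels included, or is not heavy and meets no block of the other.

The proof is given in Appendix E. It uses a random assignment argument of the kind used for set-pair inequalities [16].

In the open-loop case, the blocks are bursts of the watermark. A burst with less than one quantum of energy can be confused with the zero input, although two such bursts may be distinguishable from each other. Property (b) prevents different bursts from being compared.

### C. A Periodic Output That Resists Cheap Probes

Against feedback, the healthy output has to be chosen causally. The next lemma gives one signal that remains possible until the defender has spent almost a full quantum. Call a quantized signal *eligible* if it vanishes on $[0,\ell]$ and has energy at most $e_1$.

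**Lemma 4 (Baseline).** Let Assumptions 1–3 hold, let $e_1<E_{\rm fb}(\rho)$, and let $\max\{\rho,\rho_0\}<\rho'<1$. Fix $\varepsilon$ and $h$. For every large integer $\ell$, there are integers $i_0\ge\ell$ and $P\ge1$, and a signal $y^\circ$ on $[0,\infty)$, such that:

- $y^\circ(t+P)=y^\circ(t)$ for $t\ge i_0$;
- for every eligible $w$, the signal $y^\circ$ is the output of a $(\rho',\varepsilon)$-chain with input $w$ that starts within $\varepsilon/2$ of the origin.

The proof, in Appendix F, uses the subset construction for finite automata [17]. Theorem 1(ii) is deduced from Lemmas 1–4 in Appendices G and H.

**Remark 4.** Under Assumptions 1 and 2 alone, Theorem 1(ii) still holds for some $e>0$. By Remark 3, the conclusion of Lemma 4 holds with $y^\circ\equiv0$, $\rho'=1/2$ and a small $e_1>0$. Appendix H then applies unchanged, and $H_{\rm ol}\le H_{\rm fb}$. Thus, if $E_\star<\infty$, the order $\log H_\star=\Theta(\alpha\sigma\log(1/\alpha))$ as $\alpha\to0$ and $\alpha\sigma\to\infty$ does not require Assumption 3.

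## VII. Special Case: Linear Systems

Let $f(x)=Ax$ and $\kappa(\hat x)=-K\hat x$. Suppose that $A-BK$, $A-LC$ and $A_c=A-BK-LC$ are Hurwitz. Then Assumptions 1–3 hold, and we take $Z$ to be an invariant ellipsoid centered at the origin.

Let $G_v,G_\omega,G_\nu$ be the closed-loop convolution operators on $\mathbb R$ from $v,\omega,\nu$ to $y$, and assume $G_v\ne0$. For compactly supported $\psi\in L^1(\mathbb R;\mathbb R^p)$, put

$$\varphi(\psi)=\bar\omega\|G_\omega^*\psi\|_{L^1}+\bar\nu\|G_\nu^*\psi\|_{L^1},\qquad E_0=\inf_{\psi:\,G_v^*\psi\ne0}\frac{\varphi(\psi)^2}{\mathcal E(G_v^*\psi)} .$$

**Theorem 2.** For these linear loops and all sufficiently large $\bar v$,

$$E_{\rm fb}=E_{\rm fb}^-=E_0,\qquad E_{\rm ol}=E_{\rm ol}^-=4E_0 .$$

In particular, $\log H_{\rm fb}/\log H_{\rm ol}\to4$ as $\alpha\to0$ and $\alpha\sigma\to\infty$.

The proof is given in Appendix I.

**Example 1.** Consider $\dot x=-ax+u+\omega$, $y=x+\nu$, with $a>0$, $K=L=0$ and $\bar v$ large. By Appendix I, $E_0$ is the infimal energy needed to make $y\equiv0$ impossible. Propagating the interval of states compatible with $|x|\le\bar\nu$ shows that $y\equiv0$ is impossible exactly when, for some $s<t$,

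$$\Big|\int_s^t\exp(-a(t-t'))\,v(t')\,dt'\Big|>\bar\nu(1+\theta)+\frac{\bar\omega}{a}(1-\theta),\qquad\theta=\exp(-a(t-s)).$$

By the Cauchy–Schwarz inequality, the infimal energy for a given $\theta$ is $2a\big(\bar\nu\chi+\bar\omega/(a\chi)\big)^2$, where $\chi=\sqrt{(1+\theta)/(1-\theta)}>1$. Hence

$$E_0=\begin{cases}8\bar\omega\bar\nu,&\bar\omega\ge a\bar\nu,\\2a(\bar\nu+\bar\omega/a)^2,&\bar\omega<a\bar\nu.\end{cases}$$

For instance, let $\bar\omega\ge a\bar\nu$ and $\alpha\sigma=84\,\bar\omega\bar\nu$. As $\sigma\to\infty$, the best open-loop watermark protects lags up to order $\sigma^2$, and the best feedback watermark protects lags up to order $\sigma^{10}$.

## VIII. Conclusion

Under Assumptions 1–3 and at small power, the exponent of the protected lag is the number of whole energy quanta available per detection window, away from the transition points and exceptional noise levels. The plant enters this exponent only through the value of a probing game. Feedback changes the order of play in that game.

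The results concern verbatim replay, a fixed controller and worst-case noise. The constants $\underline c$ and $\overline c$ are not matched, and the exact exponent without Assumption 3 is not determined here.

## Appendix

### A. Proof of Proposition 2

Suppose that a healthy output has a repeat with lag $T\ge\sigma$. The repeated interval contains slots $i,\dots,i+k-1$ for some $i$. Let $j$ be one of these indices.

The output on $[t_j-T,t_j-T+\ell]$ belongs to $\mathcal Y^1_\ell(v^\circ)$, so the input cannot vanish there. Hence $|t_j-T-t_{j'}|<\ell$ for some $j'$. It follows that

$$|T-(j-j')\tau|<2\ell q\le\tau/4 .$$

Thus $s=j-j'$ is the integer nearest to $T/\tau$. It does not depend on $j$, and $s\ge1$ because $T\ge\tau$. Moreover,

$$|2\ell(a_j-a_{j-s})-(T-s\tau)|<\ell,$$

so the integer $a_j-a_{j-s}$ does not depend on $j$ either. Taking differences gives $\zeta_j=\zeta_{j-s}$ for $j=i,\dots,i+k-2$. By the de Bruijn property, $q^{k-1}$ divides $s$. Therefore $T\ge(s-1/4)\tau\ge q^{k-1}\tau/2$. ∎

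### B. Proof of Proposition 3

Consider one slot of a healthy run. A probe is applied in some trial. Otherwise, taking $y_c$ to be the actual output shows that each of the $q$ trials eliminates weight greater than $\Phi/q$, which is impossible.

By (3), the output during the probe is farther than $2\delta$ from $y_c$. Every candidate whose prediction is within $\delta$ of $y_c$ is therefore eliminated, and the survivors have total weight at most $\Phi/q$. The total weight in the next slot is at most

$$N+\frac q2\cdot\frac\Phi q=N+\frac\Phi2 .$$

Initially $\Phi=N$, so always $\Phi\le2N<(q/2)^k$. Hence no candidate survives $k$ consecutive slots.

Now suppose that there is a repeat with lag $T\in[T_i,T_i+\Delta)$. The repeated interval contains $k$ consecutive slots, all starting no earlier than $T_i$. In each of their trials, (1) gives

$$|y-y(\cdot-T_i)|_*=|y(\cdot-T)-y(\cdot-T_i)|_*\le2Y\Delta=\delta .$$

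So $T_i$ survives all $k$ slots, a contradiction. ∎

### C. Proof of Lemma 1

Let $z$ be the state of the chain. Define a correction $\eta$ by $\eta(0^-)=0$ and

$$\dot\eta=-\eta+\mathrm{col}(B,B)(v-w)$$

between jumps, and let the jumps of $\eta$ be opposite to those of $z$. Integrating by parts on unit intervals and summing geometric series gives $\|\eta\|_\infty=O(\varepsilon)$, uniformly over chains.

The curve $\mathrm{col}(\tilde x,\tilde\xi)=z+\eta$ is locally absolutely continuous and starts at the origin. Since $f$ and $\kappa$ are Lipschitz on bounded sets,

$$\begin{aligned}\dot{\tilde x}&=f(\tilde x)+B\kappa(\tilde\xi)+Bv+\omega+O(\varepsilon),\\ \dot{\tilde\xi}&=g(\tilde\xi)+Ly+Bv+O(\varepsilon),\\ y&=C\tilde x+\nu+O(\varepsilon).\end{aligned}$$

Let $\xi$ solve $\dot\xi=g(\xi)+Ly+Bv$ with $\xi(0)=0$. Assumption 2 gives $\|\xi-\tilde\xi\|_\infty=O(\varepsilon)$. Therefore $\mathrm{col}(\tilde x,\xi)$ solves (2) exactly, with input $v$, output $y$, and noises $\omega+O(\varepsilon)$ and $\nu+O(\varepsilon)$. For small $\varepsilon$ it is a $\rho'$-run. ∎

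### D. Proof of Lemma 2

For $\|x\|\le r$ and $0\le\lambda\le1$, integrating

$$\frac{d}{ds}\frac{f(sx)}s=\frac{f'(sx)sx-f(sx)}{s^2}$$

over $[\lambda,1]$ gives

$$\|\lambda f(x)-f(\lambda x)\|\le(1-\lambda)\max_{\|x'\|\le r}\|f(x')-f'(x')x'\| .$$

The case $\lambda=0$ is trivial. The same estimate holds for $B\kappa$.

Write $\lambda=\lambda_b(t)$. For large $\ell$, the given run satisfies $\|z\|\le r$ on both ramps of $\lambda$. Also $\lambda v=v$. Consequently,

$$\begin{aligned}\tfrac d{dt}(\lambda x)&=f(\lambda x)+B\kappa(\lambda\hat x)+Bv+\lambda\omega+d_1,\\ \tfrac d{dt}(\lambda\hat x)&=g(\lambda\hat x)+L\lambda y+Bv+d_2,\end{aligned}$$

where $\|d_1\|,\|d_2\|\le(1-\lambda)\mu+3r/\ell$.

Let $\xi$ solve $\dot\xi=g(\xi)+L\lambda y+Bv$ with $\xi(0)=0$. Assumption 2 first gives $\|\xi-\lambda\hat x\|\le R:=\Gamma(\mu+3r)$. Apply it again on $[t-\sqrt\ell,t]$, where $\lambda$ varies by at most $3/\sqrt\ell$. This yields

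$$\|\xi(t)-\lambda(t)\hat x(t)\|\le\Gamma\mu(1-\lambda(t))+o(1)\qquad(\ell\to\infty),$$

uniformly in $t$, $b$ and the run. For $t<\sqrt\ell$ the left side is zero.

Thus $\mathrm{col}(\lambda x,\xi)$ solves (2) from the origin, with input $v$ and output $\lambda y$. Its measurement noise is $\lambda\nu$, and its process noise has norm at most

$$\lambda\rho\bar\omega+(1-\lambda)(1+\|B\|l_\kappa\Gamma)\mu+o(1)=\big(\lambda\rho+(1-\lambda)\rho_0\big)\bar\omega+o(1).$$

This is below $\rho'\bar\omega$ for large $\ell$. On the final interval of length $\ell/3$, we have $\lambda x=0$ and $\dot\xi=g(\xi)$. The terminal state therefore has norm at most $\beta(R,\ell/3)$, which tends to zero. ∎

### E. Proof of Lemma 3

Identify windows with their first cells, and call the first cell of a heavy block a *heavy start*. Put $\theta=(1-e/e_1)/4$. Since $\alpha\sigma<(k+1)e$, for small $\alpha$ we have

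$$k\le J\le C_1k/\alpha,\qquad C_1=2e/h+1 .$$

*Step 1: Many windows are sparse.* The upper mean of the number of heavy starts per window is at most

$$J\alpha h/e_1\le(k+1)(e+\alpha h)/e_1 .$$

By Markov's inequality, the windows with more than $k$ heavy starts have upper density at most $1-4\theta+\alpha h/e_1$. Likewise, those with more than $M=C_0C_1k/\theta$ block cells have upper density at most $\theta$. Those whose first or last cell lies in a block have upper density at most $2C_0\alpha$.

Call all other windows *good*. For small $\alpha$, they have lower density at least $2\theta$. Hence, for every $N$, some $N$ consecutive windows include at least $\theta N$ good ones. Fix such a group.

*Step 2: A common template.* Extend each label by two bits, recording whether the cell is first in a block and whether it is last in a block. A *template* is a word of $J$ extended labels. A good window *fits* a template if they agree at the first cell and at all block cells of the window.

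A uniformly random template is fitted by a given good window with probability at least $(4|\Lambda|)^{-M-1}$. So some template is fitted by at least $\theta N(4|\Lambda|)^{-M-1}$ good windows of the group.

Superimpose two of these windows, and suppose that a block of one meets a block of the other. The later of the two first cells lies in both blocks. Its extended labels agree, so it is first in both. The same reasoning applies to the earlier of the two last cells. Thus the blocks coincide, labels included.

*Step 3: Pigeonhole.* Classify the fitting windows by the set of relative positions of their heavy starts. There are at most

$$\sum_{i\le k}\binom Ji\le(3J/k)^k\le(3C_1/\alpha)^k$$

classes. By Step 2, any two windows in one class satisfy (a) and (b).

Suppose that no class contains two disjoint windows. The class of the empty set then has at most $J$ members. Every other class has at most $2k$ members. To see this, fix a position in its defining set. Different members have different heavy starts at that position. All these starts lie in the union of the earliest and the latest member, which contains at most $2k$ heavy starts. Hence

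$$\theta N(4|\Lambda|)^{-M-1}\le J+2k(3C_1/\alpha)^k .$$

Since $M=O(k)$ and $k\ge1$, this forces $N\le(\overline c/\alpha)^k$ for a constant $\overline c$. Taking $N=\lfloor(\overline c/\alpha)^k\rfloor+1$ gives the required pair. Its starting times differ by at most $(N-1)h\le(\overline c/\alpha)^k$. ∎

### F. Proof of Lemma 4

Let $\mathcal N\subset Z$ be a finite $\varepsilon/2$-net of $Z$ containing $0$. Draw an edge from $a\in\mathcal N$ to $a'\in\mathcal N$, labeled by an input–output pair on $[0,1]$, if some $\rho'$-run with that pair starts within $\varepsilon/2$ of $a$ and ends within $\varepsilon/2$ of $a'$. Every path from $0$ gives a $(\rho',\varepsilon)$-chain that starts within $\varepsilon/2$ of the origin.

Take a large integer $b$. Since $e_1<E_{\rm fb}(\rho)$, some signal $y$ belongs to $\mathcal Y^\rho_b(w)$ for every $w$ of energy at most $e_1$. By Lemma 2, $\tilde y=\lambda_by$ is the output of a $\rho'$-run from the origin for every eligible $w$ supported in $[0,b-\ell]$.

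For an integer $j\in[\ell,b-\ell]$ and an eligible $w$ on $[0,j]$, let $S(w)\subset\mathcal N$ be the set of endpoints of paths from $0$ labeled by $(w,\tilde y|_{[0,j]})$. Extending $w$ by zero shows that $S(w)\ne\emptyset$. Define

$$\mathcal A_j=\{(\mathcal E(w),S(w)):\ w\text{ eligible on }[0,j]\}.$$

The energies lie in the finite set $h^3\mathbb N\cap[0,e_1]$. Hence $\mathcal A_j$ has a bounded number of possible values, independent of $b$. For large $b$, we therefore have $\mathcal A_{i_0}=\mathcal A_{i_0+P}$ for some $\ell\le i_0<i_0+P\le b-\ell$.

Let $y^\circ$ equal $\tilde y$ up to time $i_0+P$, and continue it with period $P$. The family $\mathcal A_{j+1}$ is determined by $\mathcal A_j$ and the output on $[j,j+1]$. So the families associated with $y^\circ$ are periodic from $i_0$ on, and none of them involves an empty $S(w)$.

For each eligible $w$ on $[0,\infty)$, there are thus paths of every finite length labeled by $(w,y^\circ)$. König's lemma gives an infinite path, and hence the required chain. ∎

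### G. Proof of Theorem 1(ii) for Open-Loop Policies

Choose $e_1$ and $\rho<1$ with $e<e_1<E_{\rm ol}(\rho)$, and then $\rho'\in(\max\{\rho,\rho_0\},1)$. Take $\varepsilon$ from Lemma 1 for the pair $(\rho',1)$. Choose $h$ so that the first bound in (4) is at most $\varepsilon$. Finally, choose an integer $\ell$ so large that Lemma 2 applies, and that every noise-free run with zero input is within $\varepsilon$ of the origin after time $\ell$. None of these choices depends on $\alpha$, $\sigma$ or the policy.

Let $v$ have power at most $\alpha$, and put $w=Qv$. Label each cell by the value of $w$. The blocks are the connected components of the union of the sets

$$[jh-\ell,(j+1)h+\ell)\cap[0,\infty)$$

over the nonzero cells $j$. A block is heavy if $w$ has energy greater than $e_1$ on it.

By (4), the hypotheses of Lemma 3 hold with $C_0=(2\ell/h+1)/h^2$. For small $\alpha$, all blocks are finite. Take the two windows given by that lemma. A block that starts at time zero meets neither of them, by (a).

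Assign a run to each block as follows.

- For a heavy block, or a block that starts at time zero, use the noise-free run from the origin.
- For any other block, of length $b$, the input begins and ends with $\ell$ units of zeros. Its energy is below $E_{\rm ol}(\rho)$, so $\mathcal Y^\rho_b(w)\cap\mathcal Y^\rho_b(0)$ contains a signal $y$. Lemma 2 gives two $\rho'$-runs with the common output $\lambda_by$. One has input $w$, and we assign it to the block. The other has input zero, and we call it the *twin*.

All these runs start at the origin and end within $\varepsilon$ of it. Apart from a block at time zero, we make the choices depend only on the word of labels of the block.

Now build a chain. On each block, use its assigned run. Whenever a block of one of the two windows meets no block of the other, place its twin at the corresponding position of the other window. By (b), such a block is not heavy, and $w=0$ at that position. Everywhere else use the zero run.

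Jumps occur only at the ends of blocks and twins, so this is a $(\rho',\varepsilon)$-chain with input $w$. Its output is the same on the two windows. By Lemma 1, that output is healthy for $v$. The windows are disjoint, so it has a $(\sigma,T)$-repeat with $\sigma\le T\le(\overline c/\alpha)^k$. ∎

### H. Proof of Theorem 1(ii) for Feedback Policies

Choose $e_1$ and $\rho<1$ with $e<e_1<E_{\rm fb}(\rho)$, and choose $\rho'$ and $\varepsilon$ as in Appendix G.

We use *recovery runs*. These have $\omega=0$, and their output on cell $j$ is constant, equal to $Cx(jh)$ rounded to $h\mathbb Z^p$. As long as $\|\nu\|\le\bar\nu$, the state stays in $Z$, where $\dot x$ is bounded. For small $h$, a continuation argument therefore gives $\|\nu\|_\infty=O(h)$ throughout.

Choose $h$ so small that recovery runs are $\rho'$-runs, that the ISS gain of their noise is at most $\varepsilon/4$, and that the first bound in (4) is at most $\varepsilon$. Choose an integer $\ell$ so large that Lemma 4 applies, and that a recovery run is within $\varepsilon/2$ of the origin after $\ell$ units of zero input. Let $y^\circ,i_0,P$ be given by Lemma 4.

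*Step 1: A causal construction.* Fix a policy $\Pi$ of power at most $\alpha$. We construct $y$ cell by cell, with $v=\Pi(y)$ and $w=Qv$. By causality, the value of $w$ on a cell is known before $y$ is chosen there. Starting at time zero, alternate between two modes.

- *Hold.* In a hold that starts at $t_0$, put $y(t)=y^\circ(t-t_0)$. Continue as long as $w(t_0+\cdot)$, up to the end of the current cell, is eligible. The first cell that would violate eligibility starts a recovery.
- *Recovery.* Extend the input of the completed hold by zero. Lemma 4 supplies a chain for that hold. Continue from its last state, without a jump, by a recovery run with input $w$. Once $w$ has been zero for time $\ell$, start a new hold.

If a hold never ends, Lemma 4 supplies a chain on the whole remaining half-line. The jump at the start of a hold has norm at most $\varepsilon$, and every recovery lasts at least $\ell\ge1$. We thus obtain a $(\rho',\varepsilon)$-chain with input $w$ and output $y$.

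By Lemma 1, $y$ is a healthy output of $\Pi$. In particular, $v$ has power at most $\alpha$.

*Step 2: Counting.* Call a cell *regular* if it lies in a hold and starts at least $i_0$ after the beginning of that hold. The blocks are the maximal intervals of nonregular cells. Mark all of them heavy.

Every block except the first begins when a hold of age at least $\ell$ is interrupted. The energy of $w$ from the start of that hold through the interrupting cell exceeds $e_1$. These time intervals are disjoint. By (4), the first cells of blocks have upper density at most $\alpha h/e_1$.

Every recovery starts with a nonzero cell. So every block cell after time $i_0$ starts at most $\ell+i_0+h$ after the start of a nonzero cell. Block cells therefore have upper density at most $C_0\alpha$, with $C_0$ independent of $\alpha$, $\sigma$ and $\Pi$.

Label each recovery cell by its output value. Label each hold cell by its age within the hold, reduced to $[i_0,i_0+P)$ modulo $P$ once that age reaches $i_0$. The label set is finite, and a label determines $y$ on its cell. A regular cell that follows a block has label $i_0$. The label of any other regular cell is determined by the preceding label.

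Apply Lemma 3. All blocks are heavy, so the two windows have identical blocks and the same first label. Hence all their labels agree, and so do their outputs. This is a $(\sigma,T)$-repeat with $\sigma\le T\le(\overline c/\alpha)^k$. ∎

### I. Proof of Theorem 2

Fix $\rho\in(0,1]$. The set $\mathcal Y=\mathcal Y^\rho_\ell(0)$ is convex, symmetric and weak* compact, and $\mathcal Y^\rho_\ell(v)=G_vv+\mathcal Y$. Thus $\mathcal Y^\rho_\ell(v)$ is disjoint from $\mathcal Y$ exactly when $G_vv\notin2\mathcal Y$.

The signal $y=0$ is impossible under $v$ exactly when $G_vv\notin\mathcal Y$. In that case $\mathcal Y^\rho_\ell(v)\cap\mathcal Y^\rho_\ell(-v)=\emptyset$, so every signal is impossible under $v$ or under $-v$. Therefore

$$E_{\rm fb}(\rho)=\inf_{\ell,v}\{\mathcal E(v):G_vv\notin\mathcal Y\},\qquad E_{\rm ol}(\rho)=\inf_{\ell,v}\{\mathcal E(v):G_vv\notin2\mathcal Y\}.$$

By separation, $G_vv\notin\mathcal Y$ exactly when some $\psi\in L^1[0,\ell]$ satisfies

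$$\langle G_v^*\psi,v\rangle>\sup_{y\in\mathcal Y}\langle\psi,y\rangle .$$

The right side is at least $\rho\varphi(\psi)$, because $Z$ contains every state reachable from the origin by noise. The Cauchy–Schwarz inequality gives $E_{\rm fb}(\rho)\ge\rho^2E_0$. In the same way, $E_{\rm ol}(\rho)\ge4\rho^2E_0$.

Conversely, translate a nearly optimal $\psi$ far to the right and increase $\ell$ accordingly. The contribution of the initial state tends to zero, so the right side above tends to $\rho\varphi(\psi)$. For any $\epsilon\in(0,1)$, the restriction to $[0,\ell]$ of

$$v=(1+\epsilon)\,\rho\,\varphi(\psi)\,\frac{G_v^*\psi}{\mathcal E(G_v^*\psi)}$$

then satisfies $G_vv\notin\mathcal Y$. Its double satisfies the open-loop condition. These inputs give the reverse inequalities, provided that they respect the amplitude limit.

To check the amplitude, let $p_1,p_2$ vanish for large $t$ and solve the adjoint equations

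$$-\dot p_1=A^\top p_1+C^\top(\psi+L^\top p_2),\qquad-\dot p_2=A_c^\top p_2-K^\top B^\top p_1 .$$

Then $G_\omega^*\psi=p_1$, $G_\nu^*\psi=\psi+L^\top p_2$ and $G_v^*\psi=B^\top(p_1+p_2)$. The first equation gives $\|p_1\|_\infty\le\|\dot p_1\|_{L^1}=O(\varphi(\psi))$. Since $A_c$ is Hurwitz, the second gives $\|p_2\|_\infty=O(\|p_1\|_{L^1})=O(\varphi(\psi))$. Hence

$$\|v\|_\infty=O\big(\varphi(\psi)^2/\mathcal E(G_v^*\psi)\big),$$

which is bounded along a minimizing sequence, uniformly in $\rho\le1$. For all large $\bar v$, we conclude that $E_{\rm fb}(\rho)=\rho^2E_0$ and $E_{\rm ol}(\rho)=4\rho^2E_0$. The last assertion of the theorem follows from Corollary 1(c). ∎
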